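# Sharp Homomorphic Policy Gradient Theorems for Approximate MDP Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The homomorphic policy gradient (HPG) theorem computes the policy gradient of an MDP inside an abstract MDP. It requires an exact homomorphism, which a learned abstraction rarely provides. We extend the theorem to approximate homomorphisms with arbitrary measurable encoders and determine the worst-case bias. Let $H$ be the effective horizon and $\varepsilon\le 1/H$ the transition error. For deterministic policies and smoothness of order $\beta>2$, the bias caused by this error is of order exactly $H^{5/2}\varepsilon+H^2\varepsilon^{1-1/\beta}$. We obtain matching upper and lower bounds for every $\beta>1$, including reward errors, and find a change of regime at $\beta=2$. Up to a constant, no other estimate computed from the abstract MDP does better. For stochastic policies, we give a bound that needs no smoothness of the MDPs and is attained with equality.

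## 1 Introduction

An MDP homomorphism merges state-action pairs that behave alike, so that a control problem can be solved on a smaller model [3]. Rezaei-Shoshtari et al. [1] brought this notion to continuous control and proved the HPG theorem: the deterministic policy gradient of the abstract MDP is the gradient of the actual performance. Panangaden et al. [2] added stochastic policies. Both results concern exact homomorphisms, and the deterministic one also needs a locally invertible action encoder. The accompanying algorithms, however, learn the homomorphism from data. The authors of [1] observe that this introduces a bias, but do not bound it. We address three questions.

**How large is the bias of HPG under an approximate homomorphism?** We bound it using only the errors in rewards and transition probabilities. Their derivatives are not assumed to be accurate, and the encoders need not be invertible or continuous. For smooth MDPs, the term that is linear in the transition error grows as $H^{5/2}$, where the usual perturbation argument gives $H^3$.

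**Could a different use of the abstract MDP reduce the bias?** In the worst case, it can gain only a constant factor. We construct two MDPs that share an approximate image and have opposite gradients of the size of our bound. We also show that bounded first derivatives, the regularity assumed in [1], give no stability at all.

**What changes for stochastic policies?** The bias becomes at most linear in the errors, and its largest value has an exact expression. This is a gradient counterpart of the optimal simulation lemma of Lobel and Parr [6].

This paper contributes:

1. A deterministic HPG theorem for approximate homomorphisms (Theorem 2).
2. Lower bounds that match it jointly in the horizon and both errors, at every order of smoothness (Theorem 3).
3. A stochastic HPG theorem with the best possible bound, constant included (Theorem 4).

## 2 Background

### 2.1 Markov Decision Processes

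An MDP $\mathcal M=(\mathcal S,\mathcal A,\tau_a,R,\gamma)$ has Polish state and action spaces, a Borel transition kernel $\tau_a(\cdot|s)$, and a Borel reward with values in $[0,1]$. We fix an initial law $\mu$ and a discount $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$.

We write $\nu\varphi=\int\varphi\,d\nu$. For a signed measure of total mass zero, we write $\|\nu\|=\sup_B|\nu(B)|$, so that $|\nu\varphi|\le\|\nu\|(\sup\varphi-\inf\varphi)$.

A policy $\pi_\theta$ induces a state kernel $P_\theta$ and an expected reward $r_\theta$. Kernels act on bounded measurable functions, and we set
$$
N_\theta=(\mathrm{Id}-\gamma P_\theta)^{-1},\qquad V_\theta=N_\theta r_\theta,\qquad J(\theta)=\mu V_\theta .
$$
We take $\theta\in[-1,1]$ and differentiate at $0$; Appendix B covers vector parameters. A dot denotes the derivative at $0$, and an omitted subscript means $\theta=0$. The discounted state measure $\rho=\mu N$ has mass $H$.

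### 2.2 MDP Homomorphisms and HPG

Let $\overline{\mathcal M}$ be a second MDP with the same discount, whose objects carry bars. Consider $h=(f,g_s)$, where $f:\mathcal S\to\overline{\mathcal S}$ and $(s,a)\mapsto g_s(a)\in\overline{\mathcal A}$ are measurable, and set $\bar\mu=f_*\mu$. A homomorphism [1] is a surjective such map with
$$
R(s,a)=\bar R(f(s),g_s(a)),\qquad f_*\tau_a(\cdot|s)=\bar\tau_{g_s(a)}(\cdot|f(s)).
$$
Throughout, the policy on $\mathcal M$ is a *lift* $\pi^\uparrow_\theta$ of the abstract policy, meaning $(g_s)_*\pi^\uparrow_\theta(\cdot|s)=\bar\pi_\theta(\cdot|f(s))$. For deterministic policies, this reads $g_s(\pi^\uparrow_\theta(s))=\bar\pi_\theta(f(s))$.

Let $\bar Q$ be the action-value function of $\bar\pi_0$, and define
$$
q(\bar s)=\frac{d}{d\theta}\Big|_{0}\int\bar Q(\bar s,\bar a)\,\bar\pi_\theta(d\bar a|\bar s)=\big(\dot{\bar r}+\gamma\dot{\bar P}\bar V\big)(\bar s).
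$$
For a deterministic policy, $q=\nabla_{\bar a}\bar Q\,\nabla_\theta\bar\pi_\theta$ whenever the chain rule applies. We study two forms of HPG:
$$
\bar G=\bar\rho\,q,\qquad \hat G=\rho\,(q\circ f).
$$
The HPG theorems of [1, 2] state that $J'(0)=\bar G$. The quantity $\hat G$ evaluates the abstract critic at encoded actual states. It is the on-policy, exact-critic form of the abstract part of the actor update in [1].

## 3 Approximate Continuous MDP Homomorphisms

The following definition is the continuous form of the one used for finite MDPs in [4].

**Definition 1 (Approximate Homomorphism).** For $\varepsilon_R,\varepsilon_\tau\in[0,1]$, the map $h$ is an *$(\varepsilon_R,\varepsilon_\tau)$-homomorphism* if, for all $(s,a)$,
$$
|R(s,a)-\bar R(f(s),g_s(a))|\le\varepsilon_R,\qquad
\|f_*\tau_a(\cdot|s)-\bar\tau_{g_s(a)}(\cdot|f(s))\|\le\varepsilon_\tau .
$$

Let $F\varphi=\varphi\circ f$. The errors along the policy are
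$$
e_\theta=r_\theta-F\bar r_\theta,\qquad \Delta_\theta=P_\theta F-F\bar P_\theta,\qquad \delta_\theta=e_\theta+\gamma\Delta_\theta\bar V_\theta .
$$
Under Definition 1, the lifting relation gives $|e_\theta|\le\varepsilon_R$ and $\|\Delta_\theta(\cdot|s)\|\le\varepsilon_\tau$. Hence $|\delta_\theta|\le\varepsilon_R+H\varepsilon_\tau$.

**Theorem 1 (Value and Gradient Gaps).** *For any $h$, we have $V_\theta-F\bar V_\theta=N_\theta\delta_\theta$. If $P_\theta,\bar P_\theta$ are differentiable at $0$ in operator norm and $r_\theta,\bar r_\theta$ in supremum norm, then $\bar J'(0)=\bar G$ and*
$$
J'(0)-\hat G=\gamma\rho\dot PN\delta+\rho\big(\dot e+\gamma\dot\Delta\bar V\big),\qquad
\hat G-\bar G=\gamma\rho\Delta\dot{\bar V}. \tag{1}
$$

The first identity is the one behind the simulation lemma [7], and Appendix C.1 derives (1) from it. For an exact homomorphism, $\delta_\theta=0$, so $J$ and $\bar J$ are the same function. The conclusion of [1, Theorem 5] therefore holds whenever the deterministic policy gradient theorem [8] holds in $\overline{\mathcal M}$, even if $g_s$ reduces dimension. This much is elementary. The main work is to find the size of (1).

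## 4 Approximate Homomorphic Policy Gradient

### 4.1 Deterministic Policies

The continuous MDPs of [1] have smooth maps $a\mapsto\tau_a(B|s)$. We use a quantitative version of this requirement, imposed only along the policy. For $\beta>1$, $m=\lceil\beta\rceil-1$, and an $m$ times differentiable $p:[-1,1]\to\mathbb R$, let
$$
[p]_\beta=\sup_{t\ne t'}\frac{|p^{(m)}(t)-p^{(m)}(t')|}{|t-t'|^{\beta-m}} .
$$

**Definition 2 (Smoothness).** An MDP with its policy is *$\beta$-smooth* if $[\theta\mapsto P_\theta(B|s)]_\beta\le1$ and $[\theta\mapsto r_\theta(s)]_\beta\le1$ for every state $s$ and Borel set $B$.

The bound $1$ is a choice of units for $\theta$ (Appendix B). From now on, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change between occurrences. Put $\varepsilon=\min(\varepsilon_\tau,1/H)$ and
$$
\Gamma=\begin{cases}H^{1/\beta},&1<\beta<2,\\ \sqrt{H\log H},&\beta=2,\\ \sqrt H,&\beta>2,\end{cases}
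\qquad
\mathcal E=H\Gamma(\varepsilon_R+H\varepsilon)+H\varepsilon_R^{1-1/\beta}+H^2\varepsilon^{1-1/\beta}.
$$

**Theorem 2 (Approximate Homomorphic Policy Gradient).** *Let $h$ be an $(\varepsilon_R,\varepsilon_\tau)$-homomorphism, and let $(\mathcal M,\pi^\uparrow_\theta)$ and $(\overline{\mathcal M},\bar\pi_\theta)$ be $\beta$-smooth. Then*
$$
|J'(0)-\bar G|\le C\,\mathcal E .
$$
*If $\varepsilon_\tau\le1/H$, then also $|J'(0)-\hat G|\le C\,\mathcal E$. The hypothesis on $h$ can be varied in two ways.*

*(a) On-policy errors. For $\beta>2$, it suffices that $|e_\theta(s)|\le\eta_R(s)$ and $\|\Delta_\theta(\cdot|s)\|\le\eta_\tau(s)$ for all $\theta,s$, where $\eta_R,\eta_\tau$ have $L^2(\rho/H)$ norms at most $\varepsilon_R,\varepsilon_\tau$.*

*(b) Kantorovich errors. Suppose that $\bar V$ is $\Lambda$-Lipschitz, and that the transition error is at most $\varepsilon_W$ in the Kantorovich metric instead of total variation. If $\Lambda\varepsilon_W\le1$, the bound for $\hat G$ holds with $\varepsilon=\Lambda\varepsilon_W/H$.*

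Appendix C.2 contains the proof. The fractional powers come from interpolation. The factor $\Gamma$ comes from positivity: a smooth probability that is close to zero cannot change quickly, because it would otherwise become negative. This lets us control $\dot P\varphi$ through the variance of $\varphi$. For $\beta>2$, positivity even forces the transitions to have bounded Fisher information. Estimating (1) with supremum norms alone would put $H$ in place of $\Gamma$.

All four terms of $\mathcal E$ are necessary, as is the logarithm at $\beta=2$.

**Theorem 3 (Optimality of HPG).** *For every $\beta>1$, $\gamma\in[1/2,1)$ and $\varepsilon_R,\varepsilon_\tau\in[0,1]$, there are $\beta$-smooth MDPs $\mathcal M_+,\mathcal M_-,\overline{\mathcal M}$ with deterministic policies such that the following holds. The MDPs $\mathcal M_\pm$ share their spaces, initial law and policy, one map $h$ is an $(\varepsilon_R,\varepsilon_\tau)$-homomorphism from each of them onto $\overline{\mathcal M}$, and*
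$$
J_+'(0)=-J_-'(0)\ge c\,\mathcal E,\qquad \bar G=0,\qquad J_+'(0)-\hat G_+\ge c\,\mathcal E .
$$
*In particular, any estimate computed from $\overline{\mathcal M}$, $h$ and the policies has error at least $c\,\mathcal E$ on one of $\mathcal M_\pm$.*

The examples are built in Appendix C.3. We draw two consequences.

First, the proofs show that $H\Gamma$ is the largest possible order of the gradient itself. The ratio $\mathcal E/(H\Gamma)$ tends to zero exactly when $\varepsilon_R\to0$ and $H\varepsilon_\tau\to0$. Relative to their worst-case sizes, gradients thus become accurate under the same condition as values [6].

Second, the condition $\beta>1$ cannot be dropped. If only first derivatives are bounded, as in the regularity conditions of [1], the bias can be at least $2H^2/9$ for arbitrarily small $\varepsilon_\tau>0$ (end of Appendix C.3).

### 4.2 Stochastic Policies

Randomness in the policy can replace smoothness of the MDP.

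**Definition 3 (Regular Policy).** A policy is *$\mathcal I$-regular* if there is a measurable score $\ell(s,a)$ such that $\int\ell(s,a)^2\pi_0(da|s)\le\mathcal I$ for all $s$, and
$$
\sup_{s,B}\Big|\pi_\theta(B|s)-\int_B\big(1+\theta\ell(s,a)\big)\pi_0(da|s)\Big|=o(|\theta|).
$$

Thus $\mathcal I$ bounds the Fisher information. Suppose the lift first samples $\bar a\sim\bar\pi_\theta$ and then draws $a\in g_s^{-1}(\bar a)$ from a kernel that does not depend on $\theta$. It then inherits $\mathcal I$-regularity from $\bar\pi_\theta$, with score $\bar\ell(f(s),g_s(a))$.

**Theorem 4 (Exact Worst-Case Bias of Stochastic HPG).** *Let $h$ be an $(\varepsilon_R,\varepsilon_\tau)$-homomorphism, and let $\pi_\theta^\uparrow$ and $\bar\pi_\theta$ be $\mathcal I$-regular. Then*
$$
|J'(0)-\bar G|\le\sqrt{\mathcal I}\,\sum_{t=0}^\infty\gamma^t\sqrt{t+1}\,\Big[1-(1-\varepsilon_R)(1-\varepsilon_\tau)^t\Big]. \tag{2}
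$$
*For every $\gamma,\varepsilon_R,\varepsilon_\tau$ and $\mathcal I$, some instance attains equality. The right side is at most $\sqrt{\mathcal I}\,H^{3/2}\min(1,\ \varepsilon_R+\sqrt2\,H\varepsilon_\tau)$.*

Appendix C.4 proves this by coupling the two MDPs so that the time at which they separate is independent of the actions taken until then. Without the factors $\sqrt{\mathcal I(t+1)}$, the series in (2) is precisely the optimal value bound of [6].

## 5 Related Work

**MDP Homomorphisms.** Approximate homomorphisms of finite MDPs come with bounds on value loss [4, 5]. The gradient theorems of [1, 2], which are the closest results to ours, assume exactness. The stochastic one has since been applied to delayed feedback [9]. Liu and Li [10] define homomorphisms on occupancy measures and study optimal values.

**Gradients in Inexact Models.** When $h$ is the identity, our results concern model-based policy gradients. Abachi et al. [11] distinguish three estimators. They analyze the one that combines the model's state distribution with the true critic, obtaining a bound of order $H^3\varepsilon_\tau$ for stochastic policies. The other two are our $\hat G$ and $\bar G$. D'Oro et al. [12] control the stochastic form of $\hat G$ by a weighted KL divergence. Clavera et al. [13] use bounds on the error in the model's derivatives. In a finite-horizon setting, Zhu et al. [14] give examples for the scaling of their value bound, and note that these do not establish minimax sharpness of the gradient's horizon exponent. Theorems 2–4 determine this exponent for the discounted classes considered here. Huang et al. [15] use a Hölder condition similar to Definition 2 for the statistical estimation of action gradients.

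**Techniques.** Lemma 1 collects classical inequalities of Landau–Kolmogorov and Glaeser [16] type. The variance estimate in Lemma 3 is a form of the total variance argument of Azar et al. [17]. Bobkov [18] bounds the Fisher information of a density by Sobolev norms, and the case $\beta>2$ of Lemma 2 is an analogue for general families of measures. Yuan et al. [19] use orthogonality of scores to bound stochastic policy gradients by $H^{3/2}$. Our coupling builds on the overlap argument of [6]. The equality case of Theorem 4 uses a discrete martingale with prescribed absolute value, in the spirit of [20].

## 6 Conclusion

The HPG theorem extends to approximate homomorphisms with a bias that we have determined, up to constants for deterministic policies and exactly for stochastic ones. In both cases, HPG is minimax optimal up to a constant among estimates based on the abstract MDP alone.

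Our results assume an exact abstract critic and do not address sampling error. Like the density assumptions of [1], Definition 2 excludes noiseless dynamics that move with the action, although Theorem 4 allows them. The constants in Theorems 2 and 3 are not uniform as $\beta\to2$.

## Appendix A. Mathematical Tools

**Lemma 1 (Scalar Inequalities).** *Let $p:[-1,1]\to\mathbb R$ satisfy $[p]_\beta\le2$ and $|p|\le\eta\le1$. Put $b=\min(\beta,2)$.*

1. *$|p^{(j)}(0)|\le C\eta^{1-j/\beta}$ for $1\le j\le m$.*
2. *$|p(t)-p(0)-tp'(0)|\le C|t|^b$. If $\beta>2$, then also $|p(t)-p(0)-tp'(0)-\tfrac12t^2p''(0)|\le C|t|^{\min(\beta,3)}$.*
3. *If $p\ge0$, then $|p'(0)|\le Cp(0)^{1-1/b}$.*

*Proof.* We may assume $\eta>0$. The Taylor polynomial $T$ of degree $m$ at $0$ satisfies $|p(t)-T(t)|\le2|t|^\beta$. Thus $x\mapsto T(\eta^{1/\beta}x)$ is bounded by $3\eta$ on $[-1,1]$. All norms on polynomials of degree at most $m$ are equivalent, so its coefficients are bounded by $C\eta$. This proves item 1.

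Item 2 follows by using item 1 to bound the remaining terms of $T$.

For item 3, apply item 2 at $t=-\lambda\operatorname{sign}p'(0)$ with $0<\lambda\le1$. Since $p(t)\ge0$, we get $\lambda|p'(0)|\le p(0)+C\lambda^b$. Take $\lambda=p(0)^{1/b}$, or let $\lambda\to0$ if $p(0)=0$. ∎

Call a family of probability measures $(\nu_t)_{|t|\le1}$ *$\beta$-smooth* if $[t\mapsto\nu_t(B)]_\beta\le1$ for all $B$. By item 2,
$$
\sup_B|\nu_t(B)-\nu_0(B)-t\dot\nu(B)|\le C|t|^b. \tag{3}
$$
So $\dot\nu$ is a limit of signed measures, uniformly in $B$. It is therefore a finite signed measure of mass zero.

**Lemma 2 (One-Step Sensitivity).** *Let $(\nu_t)$ be $\beta$-smooth, let $\varphi$ be measurable with $|\varphi|\le H$, and put $v=\operatorname{Var}_{\nu_0}\varphi$. Then $|\dot\nu\varphi|\le C\Psi(v)$, where*
$$
\Psi(v)=\begin{cases}H^{2/\beta-1}v^{1-1/\beta},&1<\beta<2,\\ 1+\sqrt{v\log H},&\beta=2,\\ \sqrt v,&\beta>2.\end{cases}
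$$

*Proof.* Put $\varphi_0=\varphi-\nu_0\varphi$, so that $\dot\nu\varphi=\dot\nu\varphi_0$ and $|\varphi_0|\le 2H$.

*Case $\beta\le2$.* Let $z(u)=\nu_0(|\varphi_0|>u)$. The layer-cake formula and Lemma 1(3) give
$$
|\dot\nu\varphi|=\Big|\int_0^{2H}\big[\dot\nu(\varphi_0>u)-\dot\nu(\varphi_0<-u)\big]du\Big|\le C\int_0^{2H}z(u)^{1-1/\beta}du .
$$
For $\beta<2$, insert $z(u)\le v/u^2$ and integrate, noting that $2-2/\beta<1$. For $\beta=2$, Cauchy–Schwarz bounds the last integral by
$$
1+\Big(\int_1^{2H}uz(u)\,du\Big)^{1/2}\Big(\int_1^{2H}\frac{du}{u}\Big)^{1/2}\le1+\sqrt{\tfrac v2\log(2H)}\le\Psi(v).
$$

*Case $\beta>2$.* Lemma 1(3) shows that $\dot\nu\ll\nu_0$. Let $\ell=d\dot\nu/d\nu_0$. By Cauchy–Schwarz, it suffices to prove $\nu_0(\ell^2)\le C$.

Let $\ddot\nu(B)$ be the second derivative of $\nu_t(B)$ at $0$. This set function is finitely additive, and $|\ddot\nu(B)|\le C$ by Lemma 1(1). For $j\ge1$, put $B_j=\{2^j<\ell\le2^{j+1}\}$. Lemma 1(2) at $t=-2^{1-j}$, with $b'=\min(\beta,3)>2$, yields
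$$
0\le\nu_t(B_j)\le\nu_0(B_j)-2^{1-j}\dot\nu(B_j)+2\cdot4^{-j}\ddot\nu(B_j)+C2^{-jb'} .
$$
Since $\dot\nu(B_j)\ge2^j\nu_0(B_j)$, it follows that
$$
4^j\nu_0(B_j)\le2\ddot\nu(B_j)+C2^{-j(b'-2)} .
$$
The sets $B_j$ are disjoint. Hence, for every $k$,
$$
\sum_{j=1}^k4^j\nu_0(B_j)\le2\ddot\nu(B_1\cup\dots\cup B_k)+C\le C .
$$
This bounds $\int_{\ell>2}\ell^2d\nu_0$. Reversing the sign of $t$ bounds the integral over $\{\ell<-2\}$, and the remaining set contributes at most $4$. ∎

## Appendix B. Assumptions and Conditions

**Vector parameters.** For a parameter $\vartheta_0\in\mathbb R^d$, a unit vector $u$ and a scale $L>0$, consider the policies with parameter $\vartheta_0+\theta u/L$. Derivatives in $\theta$ are directional derivatives divided by $L$. If the gradients exist and Definition 2 holds for every $u$, then Theorem 2 bounds the Euclidean norm of the bias by $CL\mathcal E$, with $C$ independent of $d$. Theorem 4 extends in the same way, with $\mathcal I$ bounding the largest eigenvalue of the Fisher matrices.

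**A sufficient condition for smoothness.** Let $k\ge2$ be an integer. Suppose that $a\mapsto\tau_a(B|s)$, $a\mapsto R(s,a)$ and the deterministic policy $\vartheta\mapsto\pi_\vartheta(s)$ have derivatives of orders $1,\dots,k$ that are bounded uniformly in $s$ and $B$. The chain rule then gives $k$-smoothness for all sufficiently large $L$, with a threshold that does not depend on $\gamma$. The condition is checked in each MDP separately and involves neither $f$ nor $g_s$.

**Differentiability.** Under Definition 2, estimate (3) holds for $P_\theta(\cdot|s)$ uniformly in $s$, and Lemma 1(2) gives the same for $r_\theta(s)$. The derivatives are measurable in $s$ as pointwise limits. Hence the differentiability hypothesis of Theorem 1 holds. Under Definition 3, it follows by integrating $\tau_a$ and $R$ against the expansion of the policy.

## Appendix C. Proofs

### C.1 Proof of Theorem 1: Value and Gradient Gaps

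The two Bellman equations give
$$
(\mathrm{Id}-\gamma P_\theta)(V_\theta-F\bar V_\theta)=r_\theta-F(\bar r_\theta+\gamma\bar P_\theta\bar V_\theta)+\gamma P_\theta F\bar V_\theta=\delta_\theta ,
$$
which is the first claim. Operator inversion is differentiable, so
$$
\dot V=N(\dot r+\gamma\dot PV),\qquad \dot{\bar V}=\bar Nq. \tag{4}
$$
In particular, $\bar J'(0)=\mu F\dot{\bar V}=\bar G$.

Substitute $V=F\bar V+N\delta$ into $J'(0)=\rho(\dot r+\gamma\dot PV)$ and subtract $\hat G=\rho F(\dot{\bar r}+\gamma\dot{\bar P}\bar V)$. This gives the first identity in (1). For the second, use $\mu=\rho(\mathrm{Id}-\gamma P)$:
$$
\hat G-\bar G=\rho F(\mathrm{Id}-\gamma\bar P)\dot{\bar V}-\rho(\mathrm{Id}-\gamma P)F\dot{\bar V}=\gamma\rho\Delta\dot{\bar V}.\qquad∎
$$

### C.2 Proof of Theorem 2: Approximate Homomorphic Policy Gradient

We first sum Lemma 2 along trajectories. Write $\omega=\rho/H$, which is a probability measure.

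**Lemma 3 (Discounted Sensitivity).** *In a $\beta$-smooth MDP, for every initial law and every bounded measurable $w$,*
$$
\rho|\gamma\dot PNw|\le CH\Gamma\|w\|_\infty .
$$
*If $\beta>2$, then $\|w\|_\infty$ can be replaced by $\|w\|_{L^2(\omega)}$. Moreover, $\|\dot V\|_\infty\le CH\Gamma$ for every $\beta>1$.*

*Proof.* By homogeneity, assume $\|w\|_\infty=1$. Let $U=Nw$, so that $|U|\le H$, and let $v(s)$ be the variance of $\gamma U$ under $P(\cdot|s)$. We have $\gamma PU=U-w$ and $\gamma\omega P=\omega-(1-\gamma)\mu\le\omega$. Therefore
$$
\begin{aligned}
\omega v&=\gamma^2\omega P(U^2)-\omega\big((U-w)^2\big)\\
&\le\omega\big(\gamma U^2-(U-w)^2\big)
=\omega\big(-U^2/H+2Uw-w^2\big)\le H\,\omega(w^2).
\end{aligned}
$$
The function $\Psi$ is concave and increasing. Lemma 2 and Jensen's inequality give
$$
\rho|\gamma\dot PU|\le CH\,\Psi\big(H\omega(w^2)\big).
$$
The first two claims follow, because $\Psi(H)\le C\Gamma$ and because $\Psi(v)=\sqrt v$ for $\beta>2$. For the last claim, use (4) and $|\dot r|\le C$, and apply the first claim with $w=r$ and a point mass as the initial law. ∎

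*Proof of the theorem.* Suppose first that $\varepsilon_\tau\le1/H$, so that $\varepsilon=\varepsilon_\tau$. We bound the three parts of (1). Lemma 3 with $w=\delta$ gives
$$
|\gamma\rho\dot PN\delta|\le CH\Gamma(\varepsilon_R+H\varepsilon). \tag{5}
$$
The functions $\theta\mapsto e_\theta(s)$ and $\theta\mapsto\Delta_\theta(B|s)$ have seminorm at most $2$, and are bounded by $\varepsilon_R$ and $\varepsilon$ respectively. Lemma 1(1) gives $|\dot e|\le C\varepsilon_R^{1-1/\beta}$ and $\|\dot\Delta(\cdot|s)\|\le C\varepsilon^{1-1/\beta}$. As $0\le\bar V\le H$,
$$
|\rho(\dot e+\gamma\dot\Delta\bar V)|\le CH\varepsilon_R^{1-1/\beta}+CH^2\varepsilon^{1-1/\beta}. \tag{6}
$$
Lemma 3, applied in $\overline{\mathcal M}$, gives
$$
|\gamma\rho\Delta\dot{\bar V}|\le2H\varepsilon\|\dot{\bar V}\|_\infty\le CH^2\Gamma\varepsilon. \tag{7}
$$
Together, (5)–(7) prove both bounds.

If $\varepsilon_\tau>1/H$, then $\mathcal E\ge H\Gamma$, while Lemma 3 gives $|J'(0)|+|\bar G|\le CH\Gamma$. This step uses no property of $h$.

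For (a), we may assume $\varepsilon_\tau\le 1/H$ by the previous paragraph, and $\eta_R,\eta_\tau\le1$ by truncation. Since $|\delta|\le\eta_R+H\eta_\tau$, the $L^2$ form of Lemma 3 gives (5). For (6) and (7), apply the same estimates at each state and integrate. Here we use $\omega(\eta^\alpha)\le\|\eta\|_{L^2(\omega)}^\alpha$ with $\alpha=1-1/\beta$ and $\alpha=1$.

For (b), only (5) and (6) are needed. The function $p(\theta)=(\Delta_\theta\bar V)(s)/H$ satisfies $|p|\le\Lambda\varepsilon_W/H=\varepsilon$, which gives (5). Next, $\bar V/H$ is a uniform limit of convex combinations of indicators. The set of $[0,1]$-valued functions with seminorm at most $1$ is convex and, by Arzelà–Ascoli, closed under uniform limits. Hence $[p]_\beta\le2$. Lemma 1(1) now gives $|\dot\Delta\bar V|\le CH\varepsilon^{1-1/\beta}$, and (6) follows. ∎

### C.3 Proof of Theorem 3: Optimality of HPG

For $0<\eta\le1$, put $\sigma_\eta(t)=\frac\eta2\sin(\eta^{-1/\beta}t)$. Using $\min(2,x)\le2x^{\beta-m}$ for $x\ge0$, we find
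$$
[\sigma_\eta]_\beta\le1,\qquad|\sigma_\eta|\le\eta/2,\qquad\sigma_\eta'(0)=\tfrac12\eta^{1-1/\beta}.
$$
Let $n=\lceil H\rceil$. Since $H\ge2$, we have $n\le3H/2$ and $\gamma^H\ge1/4$, so $\gamma^n\ge1/8$.

**Lemma 4 (A Sensitive Event).** *There are a finite set $X$, a $\beta$-smooth family $(\nu_t)$ on $X$, and a permutation-invariant set $W\subseteq X^n$ such that*
$$
\xi:=\frac{d}{dt}\Big|_0\nu_t^{\otimes n}(W)\ge c\,\Gamma .
$$

*Proof.* We construct a family with $\nu_0>0$ whose score $\ell=\dot\nu/\nu_0$ and information $I=\nu_0(\ell^2)$ satisfy
$$
nI\ge c\,\Gamma^2,\qquad\max\ell^2\le C\,\Gamma^2. \tag{8}
$$

For $\beta>2$, take $X=\{0,1\}$ and $\nu_t(1)=\frac12+\frac t4$. Then $\ell=\pm\frac12$.

For $\beta<2$, take $X=\{0,1\}$ and $\nu_t(1)=\frac1n+\sigma_{1/n}(t)$. Then $\ell(1)=n^{1/\beta}/2$, $|\ell(0)|\le1$, and $nI\ge n^{2/\beta}/4$.

For $\beta=2$, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Let $\psi(x)=(1+x)\chi(x)$. Then $0\le\psi\le2$, $\psi(0)=\psi'(0)=1$, and $\psi''$ vanishes outside $\frac12<|x|<1$. Put $k=\lceil\log_4n\rceil$ and $\kappa=1/(2\max(1,\|\psi''\|_\infty))$. On $X=\{0,\dots,k\}$, define
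$$
\nu_t(j)=\kappa4^{-j}\psi(2^jt)\quad(1\le j\le k),\qquad\nu_t(0)=1-\sum_{j=1}^k\nu_t(j)\ge\tfrac23 .
$$
For each $t$, at most one of the numbers $\psi''(2^jt)$ is nonzero. So every $\nu_t(B)$ has second derivative bounded by $1$, and the family is $2$-smooth. Also $\ell(j)=2^j\le2\sqrt n$ for $j\ge1$, $|\ell(0)|\le1$, and $I\ge\kappa k$. Thus (8) holds in all three cases.

Let $S=\sum_{i=1}^n\ell(y_i)$ with independent $y_i\sim\nu_0$, and take $W=\{S>0\}$. Since $\mathbb ES=0$, we have $\xi=\mathbb E[S\mathbf 1_W]=\frac12\mathbb E|S|$. By (8),
$$
\mathbb ES^2=nI,\qquad\mathbb ES^4\le3(nI)^2+nI\max\ell^2\le C(nI)^2 .
$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge c\sqrt{nI}\ge c\,\Gamma$. ∎

*Proof of the theorem.* As $\mathcal E$ is a sum of four terms, it suffices to give an example for each nonzero term. All examples have action space $[-1,1]$, $g_s=\mathrm{id}$, and the policy that plays $\theta$ in every state. In the first three, $\overline{\mathcal M}$ ignores the action, so $q=0$ and $\bar G=\hat G=0$.

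*Example 1: the term $H\varepsilon_R^{1-1/\beta}$.* Take a single state, $\bar R=\frac12$, and $R_\pm(a)=\frac12\pm\sigma_{\varepsilon_R}(a)$. Then $J_\pm'(0)=\pm\frac12H\varepsilon_R^{1-1/\beta}$.

*Example 2: the term $H^2\varepsilon^{1-1/\beta}$.* Take an initial state with reward $1$, an absorbing state with reward $0$, and $f=\mathrm{id}$. The absorption probability is $1/H$ in $\overline{\mathcal M}$ and $p_\pm(a)=1/H\mp\sigma_\varepsilon(a)$ in $\mathcal M_\pm$. It lies in $[0,1]$ because $\varepsilon\le1/H\le\frac12$. From $J_\pm(\theta)=1/(1-\gamma+\gamma p_\pm(\theta))$, we get
$$
\pm J_\pm'(0)=\frac{\gamma H^2}{(1+\gamma)^2}\,\sigma_\varepsilon'(0)\ge\tfrac29H^2\sigma_\varepsilon'(0)=\tfrac19H^2\varepsilon^{1-1/\beta}. \tag{9}
$$

*Example 3: the term $H\Gamma\varepsilon_R$.* The states of $\mathcal M_\pm$ are the words over $X$ of length at most $n$, and the initial state is the empty word. At a word of length less than $n$, action $a$ appends a letter drawn from $\nu_a$. Words of length $n$ are absorbing. Let $w_+=\mathbf 1_W$ and $w_-=\mathbf 1_{X^n\setminus W}$, both zero on shorter words. Give $\mathcal M_\pm$ the reward $\varepsilon_Rw_\pm$, and let $\overline{\mathcal M}$ have one state with reward $0$. Then
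$$
\pm J_\pm'(0)=\varepsilon_R\gamma^nH\xi\ge cH\Gamma\varepsilon_R .
$$

*Example 4: the term $H^2\Gamma\varepsilon$.* All three MDPs have states $(x,z)$, where $x$ is a word evolving as in Example 3 and $z\in\{0,+,-\}$ starts at $0$. We take $f=\mathrm{id}$. The reward is $0$ when $z=0$ and $w_z(x)$ otherwise. In $\overline{\mathcal M}$, the flag $z$ never changes. In $\mathcal M_\pm$, it moves from $0$ to $\pm$ with probability $\varepsilon$ at each step, independently of $x$, and nonzero flags stay fixed.

These MDPs are $\beta$-smooth, $h$ is a $(0,\varepsilon)$-homomorphism, and $\bar G=0$. Since $1-(1-\varepsilon)^n\ge1-e^{-H\varepsilon}\ge H\varepsilon/2$,
$$
\pm J_\pm'(0)=\xi\sum_{t\ge n}\gamma^t\big(1-(1-\varepsilon)^t\big)\ge\tfrac1{16}\xi H^2\varepsilon\ge cH^2\Gamma\varepsilon .
$$

It remains to compute $\hat G_+$. The function $q$ vanishes when $z=0$ or $x$ has length $n$. For a word of length $i$, we have $\bar V(x,+)=\gamma^{n-i}H\,\nu_0^{\otimes n}(W\mid x)$, where we condition on the prefix $x$. So the word $x_i$ at time $i<n$ satisfies
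$$
\mathbb E\,q(x_i,+)=\gamma^{n-i}H\,\mathbb E[\ell(y_{i+1})\mathbf 1_W]=\gamma^{n-i}H\xi/n ,
$$
by permutation invariance of $W$. The flag is independent of the word, so
$$
\hat G_+=\frac{\gamma^nH\xi}{n}\sum_{i<n}\big(1-(1-\varepsilon)^i\big)\le\xi\sum_{t\ge n}\gamma^t\big(1-(1-\varepsilon)^n\big).
$$
Subtracting, and using $(1-\varepsilon)^n\ge\gamma^n\ge\frac18$ and $1-\gamma+\gamma\varepsilon\le2/H$, we obtain
$$
J_+'(0)-\hat G_+\ge\xi\gamma^n(1-\varepsilon)^n\frac{\gamma H\varepsilon}{1-\gamma+\gamma\varepsilon}\ge cH^2\Gamma\varepsilon.\qquad∎
$$

**Bounded first derivatives are not enough.** In Example 2, replace $\sigma_\varepsilon(a)$ by $\varepsilon\sin(a/\varepsilon)$. The transition error is at most $\varepsilon$, and all first derivatives are continuous and bounded by $1$. The computation in (9) gives a bias of at least $2H^2/9$ for every $\varepsilon\in(0,1/H]$.

**Continuous state spaces.** In any of these examples, the states can be replaced by disjoint closed unit intervals, with the position inside an interval drawn uniformly. The transitions then have bounded continuous densities, and no computation changes.

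### C.4 Proof of Theorem 4: Exact Worst-Case Bias of Stochastic HPG

*Step 1: a bound for $k$ draws.* Consider a finite sequence of random draws in which $\theta$ enters only through $k$ draws from $\mathcal I$-regular policies, at states determined by the past. Let $Y$ be a measurable function of the outcome with values in an interval of length $\lambda$.

Each kernel is differentiable at $0$, uniformly in its argument. The product rule therefore gives $\frac d{d\theta}\big|_0\mathbb E_\theta Y=\mathbb E_0[YS]$, where $S$ is the sum of the $k$ scores. Each score has conditional mean zero, as we see by taking $B$ to be the whole action space in Definition 3. Hence $\mathbb E_0S=0$ and $\mathbb E_0S^2\le k\mathcal I$. Subtracting the midpoint of the interval from $Y$ yields
$$
\Big|\frac d{d\theta}\Big|_0\mathbb E_\theta Y\Big|\le\frac\lambda2\sqrt{k\mathcal I}. \tag{10}
$$

*Step 2: splitting the transitions.* There are probability kernels $K,K_1,K_2$, depending on $(s,a)$ but not on $\theta$, such that
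$$
\tau_a(\cdot|s)=(1-\varepsilon_\tau)K+\varepsilon_\tau K_1,\qquad
\bar\tau_{g_s(a)}(\cdot|f(s))=(1-\varepsilon_\tau)f_*K+\varepsilon_\tau K_2. \tag{11}
$$
This is immediate if $\varepsilon_\tau\in\{0,1\}$. Otherwise, let $\alpha=f_*\tau_a(\cdot|s)$ and $\bar\alpha=\bar\tau_{g_s(a)}(\cdot|f(s))$, with densities $p,\bar p$ relative to $\alpha+\bar\alpha$. By Doob's measurable form of the Radon–Nikodym theorem, the densities can be chosen jointly measurable in $(s,a,\bar s')$, because the Borel $\sigma$-algebra of $\overline{\mathcal S}$ is countably generated.

Put $u=\min(1,\bar p/p)$, with $u=1$ where $p=0$. Then $Z=\int u\,d\alpha=1-\|\alpha-\bar\alpha\|\ge1-\varepsilon_\tau$. Define
$$
K(ds')=Z^{-1}u(f(s'))\,\tau_a(ds'|s).
$$
We have $(1-\varepsilon_\tau)K\le\tau_a(\cdot|s)$ and $(1-\varepsilon_\tau)f_*K\le\bar\alpha$. Dividing the two remainders by $\varepsilon_\tau$ gives $K_1$ and $K_2$.

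*Step 3: the coupling.* Start from $s_0\sim\mu$ and $\bar s_0=f(s_0)$. While the processes are coupled, draw $a_i\sim\pi_\theta^\uparrow(\cdot|s_i)$, set $\bar a_i=g_{s_i}(a_i)$, and toss an independent coin with success probability $\varepsilon_\tau$.

- On failure, draw $s_{i+1}\sim K$ and set $\bar s_{i+1}=f(s_{i+1})$.
- On success, set $T=i+1$ and draw $s_{i+1}\sim K_1$ and $\bar s_{i+1}\sim K_2$ independently. From then on, each process follows its own MDP and policy independently.

By (11) and the lifting relation, each process has the correct law. Moreover, $\Pr(T>t)=(1-\varepsilon_\tau)^t$ for every $\theta$.

Let $D_t=R(s_t,a_t)-\bar R(\bar s_t,\bar a_t)$. Given $T>t$, this variable lies in $[-\varepsilon_R,\varepsilon_R]$ and is generated by $t+1$ policy draws. By (10), the derivative of its conditional mean is bounded by $\varepsilon_R\sqrt{(t+1)\mathcal I}$.

Given $T=j\le t$, the actual reward is generated by $t+1$ draws from $\pi_\theta^\uparrow$. The abstract reward is generated by $j$ draws from $\pi^\uparrow_\theta$ and $t+1-j$ draws from $\bar\pi_\theta$. Applying (10) to each bounds the derivative of the conditional mean of $D_t$ by $\sqrt{(t+1)\mathcal I}$. Averaging over $T$,
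$$
\Big|\frac d{d\theta}\Big|_0\mathbb E_\theta D_t\Big|\le\zeta_t\sqrt{(t+1)\mathcal I},\qquad\zeta_t=1-(1-\varepsilon_R)(1-\varepsilon_\tau)^t .
$$

Now $J(\theta)-\bar J(\theta)=\sum_t\gamma^t\mathbb E_\theta D_t$. Changing the policy one draw at a time shows that the difference quotients of $\mathbb E_\theta D_t$ at $0$ are $O(t+1)$, uniformly for small $\theta$. We may therefore differentiate term by term. Since $\bar J'(0)=\bar G$, this proves (2).

*Step 4: equality.* Both MDPs have actions $a\in\{-1,1\}$ and states $(t,y,z)$. Here $t$ is the time, $y$ is the previous action, and $z\in\{0,1,-1\}$ is a flag. The initial state is $(0,1,0)$, and $h$ is the identity.

At each step, a zero flag changes with probability $\varepsilon_\tau$, to $1$ in $\mathcal M$ and to $-1$ in $\overline{\mathcal M}$. Nonzero flags stay fixed. For $z\ne0$, both rewards equal $(1+za)/2$. For $z=0$, let $R=(1+\varepsilon_Ra)/2$ and $\bar R=(1-\varepsilon_Ra)/2$. Then $h$ is an $(\varepsilon_R,\varepsilon_\tau)$-homomorphism.

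Use the policy
$$
\pi_\theta(a|t,y,z)=\frac{1+a\sin(\phi+\theta\sqrt{\mathcal I})}2,\qquad\sin\phi=y\sqrt{\frac t{t+1}},\quad\cos\phi=\frac1{\sqrt{t+1}} .
$$
Its second derivative in $\theta$ is uniformly bounded, and its score is
$$
\ell=\sqrt{\mathcal I}\,\frac{a-\sin\phi}{\cos\phi}=\sqrt{\mathcal I}\big(a\sqrt{t+1}-y\sqrt t\big).
$$
Under $\pi_0$, the action has mean $\sin\phi$ and variance $\cos^2\phi$, so the policy is $\mathcal I$-regular. The scores up to time $t$ telescope to $a_t\sqrt{(t+1)\mathcal I}$. Hence $\frac d{d\theta}\big|_0\mathbb E_\theta a_t=\sqrt{(t+1)\mathcal I}$.

The actions have the same law in both MDPs and are independent of the flag. The expected rewards at time $t$ thus differ by $\zeta_t\,\mathbb E_\theta a_t$, and (2) is an equality.

The identity is also an $(\varepsilon_R,\varepsilon_\tau)$-homomorphism from each of these two MDPs to a third one, in which the flag never moves and the reward at $z=0$ is $\frac12$. So any estimate based on the abstract MDP alone has worst-case error at least half the right side of (2).

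*Step 5: the simplified bound.* We have $\zeta_t\le\min(1,\varepsilon_R+t\varepsilon_\tau)$. The four sums $\sum\gamma^t$, $\sum(t+1)\gamma^t$, $\sum t\gamma^t$ and $\sum t(t+1)\gamma^t$ equal $H$, $H^2$, $\gamma H^2$ and $2\gamma H^3$. Cauchy–Schwarz then gives
$$
\sum_t\gamma^t\sqrt{t+1}\le H^{3/2},\qquad\sum_t\gamma^t\,t\sqrt{t+1}\le\sqrt2\,H^{5/2},
$$
which proves the last claim. ∎
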